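# ORACLE EFFICIENCY IN HIGH-DIMENSIONAL ADDITIVE MODELS WITHOUT A COMPATIBILITY CONDITION

Claude

*Autonomous unpublished manuscript*

We study sparse additive models whose active components follow the Gaussian process model behind smoothing splines. The design and the active set are arbitrary. We construct a polynomial-time estimator whose loss is $1+o(1)$ times that of the oracle which knows the active set and all smoothing parameters, up to a remainder that does not depend on the dimension of the components. No compatibility, eigenvalue or minimal signal condition is imposed. For cubic splines with polynomially many covariates, of which a small power of $n$ may be active, the remainder is negligible as soon as one non-negligible component has a well-spread covariate. The method combines marginal likelihood with a randomized reweighting of the components.

**1. Introduction.** Meier, van de Geer and Bühlmann [12] showed that a sparse additive model with $p\gg n$ can be fitted by convex optimization at nearly the rate $n^{-4/5}$ per active component. Later work found the minimax rate and made the estimators adaptive [11, 13, 15, 19]. All these fast rates rest on independent covariates or on a compatibility condition, which rules out near-cancellation among the components. As noted in [12], the condition involves the unknown active set and cannot be verified. Without it, the general guarantee for these estimators is of order $n^{-1/2}$ [15], and for coordinate-separable penalties this is sharp even in linear models [21]. Searching or averaging over all active sets is statistically effective [18], but is not known to be computationally feasible.

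In this paper, we ask how well one can do in polynomial time when nothing is assumed about the design. We work in the model in which smoothing splines are Bayes rules [16], and on which the usual selection of smoothing parameters is based [17]. The active components are independent Gaussian processes with unknown amplitudes. The active set is fixed and may be chosen in the least favorable way for the design.

We show that, to first order, nothing is lost by not knowing it. Let $s$ be the number of active components and $d_*$ the degrees of freedom of the oracle smoother, whose risk is $d_*/n$. If $p$ and the signal-to-noise ratio are polynomial in $n$, our estimator is within squared distance

$$\frac{o(d_*)+s^{O(1)}n^{o(1)}}{n}$$

of the oracle, with probability tending to one, for every design. Thus the cost of selection is additive. For nonparametric components and small $s$, it leaves both the rate and the constant of the oracle unchanged.

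**2. Randomized marginal likelihood for additive models.** We observe $Y\in\mathbb R^n$ with

$$Y=f+\varepsilon,\qquad f=\mu+\sum_{j=1}^p f_j,\qquad f_j\sim\mathcal N(0,\gamma_jK_j).\tag{1}$$

Here $f_j$ is the vector of values of the $j$th component at the design points, and $f_1,\dots,f_p,\varepsilon_1,\dots,\varepsilon_n$ are independent. The matrices $K_j\neq0$ are known and positive semidefinite, and are otherwise arbitrary. The amplitudes $\gamma_j\ge0$ are unknown. We write

$$\mathcal A_*=\{j:\gamma_j>0\},\qquad s_*=\max(1,|\mathcal A_*|).$$

The errors have mean zero and known variance, scaled to one, and $\mathbb E\exp(\varepsilon_i^2/c_\varepsilon)\le2$ for a constant $c_\varepsilon$. The unknown fixed vector $\mu$ is zero in the basic model. It allows for a part of the regression function that is not random or not additive.

We use $\|\cdot\|$ for the Euclidean norm and the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_n^2=\|v\|^2/n$.

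2.1. *The oracle.* Put $K_*=\sum_j\gamma_jK_j$ and $C_*=I+K_*$. The oracle knows $\mu$ and all $\gamma_j$, and uses the best affine predictor

$$\tilde f=Y-C_*^{-1}(Y-\mu).$$

For Gaussian errors this is $\mathbb E[f\mid Y]$. The error $\tilde f-f$ has covariance $I-C_*^{-1}$, so

$$\mathbb E\|\tilde f-f\|_n^2=\frac{d_*}{n},\qquad d_*=\operatorname{tr}(C_*^{-1}K_*).$$

Our main example is the *cubic spline model*. There $x_i^{(j)}\in[0,1]$, and the $j$th component is

$$\gamma_j^{1/2}\Big(\zeta_{j0}+\zeta_{j1}x+\int_0^1(x-v)_+\,d\mathbb W_j(v)\Big),\tag{2}$$

with independent standard normal variables $\zeta_{j0},\zeta_{j1}$ and Brownian motions $\mathbb W_j$. The associated Hilbert norm is $\|g\|_{\mathcal H}^2=g(0)^2+g'(0)^2+\int(g'')^2$. For $\mu=0$, the oracle is the additive smoothing spline on $\mathcal A_*$ with penalty $\sum_{j\in\mathcal A_*}\|g_j\|_{\mathcal H}^2/\gamma_j$.

PROPOSITION 1. *In the cubic spline model, for every design,*

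$$d_*\le3\sum_{j\in\mathcal A_*}\lceil(n\gamma_j)^{1/4}\rceil .$$

*Suppose moreover that, for some $j$ and some integer $5\le q\le(n\gamma_j)^{1/4}$, each of the $q$ equal subintervals of $[0,1]$ contains at least $c_1n/q$ of the points $x_i^{(j)}$, where $0<c_1\le1$. Then $d_*\ge c_1\lfloor q/5\rfloor/61$.*

The proof is in Appendix B.

2.2. *Computational algorithm.* The algorithm needs a crude bound

$$N\ge\max(100,n,p,\|C_*\|).$$

We put

$$\kappa=\exp\{(\log N)^{2/3}\log\log N\}=N^{o(1)}$$

and

$$L=e^{(\log N)^{1/3}},\quad\lambda=1/L,\quad B=e^{(\log N)^{2/3}},\quad R=\lceil2(\log N)^{2/3}\rceil,\quad h=1+4\sqrt{\log N}.$$

There are three further real inputs $s,d,m\ge1$, which are removed in Theorem 2. The first two are upper bounds for $s_*$ and $d_*$, and the third sets the confidence level. They determine

$$\Gamma=s^2m^5,\quad\Lambda=Ls^4m^7,\quad M=\lceil d^{1/2}\rceil,\quad\eta=\frac1{\Lambda d^{1/4}},\quad D=\lceil sm^3d^{3/4}\rceil.$$

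For positive definite $C$, let $|K|_C=\|C^{-1/2}KC^{-1/2}\|$. Let $u_k(C)$ maximize $u^TK_ku$ subject to $u^TCu=1$, with ties broken by a fixed rule. The maximum is $|K_k|_C$. Define $Z_0(C)=0$ and

$$Z_k(C)=K_k\Big/\Big(\frac{\operatorname{tr}(C^{-1}K_k)}{8Ld}+\frac{|K_k|_C}{2\Lambda}\Big),\qquad k=1,\dots,p.$$

Start with $C_0=NI$ and weights $w_1=\dots=w_p=1$. For $t=1,\dots,R$, carry out the following steps, each time with fresh random numbers.

1. *Blur.* Draw $\xi_t\sim\mathcal N(0,I)$ and set $Y_t=Y+\Gamma^{1/2}C_{t-1}^{1/2}\xi_t$.

2. *Reweight.* Flag every $k$ with $|u_k(C_{t-1})^TY_t|>h\Gamma^{1/2}$, and multiply its weight by $B$.

3. *Fit.* Set
$$F_t=(1-\lambda)I+\lambda C_{t-1},\qquad\hat S_t=(1-\lambda)(Y_tY_t^T-\Gamma C_{t-1})+\lambda C_{t-1},$$
and $C^{(0)}=F_t$. For $i=0,\dots,M-1$, with $C=C^{(i)}$, let $k_i\in\{0,\dots,p\}$ maximize
$$\operatorname{tr}\big[(C^{-1}\hat S_tC^{-1}-C^{-1})Z_k(C)\big],$$
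and put $C^{(i+1)}=(1-\eta)C+\eta(F_t+Z_{k_i}(C))$. Let $\bar C_t=C^{(I_t)}$, with $I_t$ uniform on $\{0,\dots,M-1\}$.

4. *Inflate.* Set $G^{(0)}=\bar C_t$. For $i=0,\dots,D-1$, draw $l_i\in\{1,\dots,p\}$ with probabilities proportional to the weights. With $G=G^{(i)}$ and $u=u_{l_i}(G)$, put $G^{(i+1)}=G+Guu^TG$. Let $C_t=G^{(J_t)}$, with $J_t$ uniform on $\{0,\dots,D-1\}$.

The estimator is

$$\hat f=Y-C_R^{-1}Y.\tag{3}$$

There are $R(M+D)$ updates, each requiring $O(p)$ products and eigendecompositions of $n\times n$ matrices. As usual, we count these operations and Gaussian sampling as polynomial time. The exponent of the running time does not depend on the sparsity.

REMARK 1. Step 3 is a conditional gradient method for the marginal likelihood. Its analysis requires that the current covariance does not grossly underestimate any active kernel, that is, that $\gamma_j|K_j|_C$ is moderate. Steps 2 and 4 ensure this. The data are seen only through the blurred vectors, so if $\gamma_j|K_j|_C$ rises well above its earlier values, the component $f_j$ still has unrevealed randomness and $j$ is likely to be flagged. On the other hand, Step 4 keeps the flagged share of the total weight small, so no component can be flagged often.

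2.3. *Oracle results.* Constants $c$ below depend on $c_\varepsilon$ only. The main result is proved in Appendix A.

THEOREM 1. *There is a constant $c$ with the following property. Let $m\ge\kappa^c$, $s\ge s_*$ and*

$$d\ge\max\big\{d_*,\ (\mu^TC_*^{-1}\mu)^{4/3},\ s^{36}m^{72}\big\}.$$

*Then, with probability at least $1-\kappa^c/m-N^{-6}$, the estimator (3) satisfies*

$$\|\hat f-\tilde f\|_n^2\le\frac{s^9m^{18}d^{3/4}}{n}.$$

The probability is over $f$, $\varepsilon$ and the randomization. The essential point is that the exponent of $d$ is less than one. The other exponents have not been optimized. Lepski's method removes the inputs $s$ and $d$; see Appendix B.

THEOREM 2. *Let $\mu=0$. There is an estimator $\hat f$, computable from $Y$, $K_1,\dots,K_p$ and $N$ in time polynomial in $N$, such that with probability at least $1-1/\kappa$,*

$$\|\hat f-\tilde f\|_n^2\le\frac1\kappa\,\frac{d_*}{n}+\frac{\kappa^cs_*^{36}}{n}.$$

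COROLLARY 1. *Consider any sequence of models with $\mu=0$, $N\le n^a$ and $d_*\ge n^\delta s_*^{36}$, where $a,\delta>0$ are fixed. The estimator of Theorem 2 satisfies*

$$\frac{\|\hat f-f\|_n^2}{d_*/n}\longrightarrow1\qquad\text{in probability}.$$

*For Gaussian errors this is optimal. For every estimator, even one that knows all $\gamma_j$, and every $\delta'>0$, the probability that this ratio is below $1-\delta'$ tends to zero.*

REMARK 2. Since the $K_j$ are arbitrary, one covariate may contribute several of them. One can separate its linear and nonlinear parts, offer kernels of different smoothness, or add kernels for interactions. The estimator then matches the oracle which also knows these features. Component-specific regularization was found empirically to give large gains in Section 4.2 of [12]. In model (1), all of the available gain can be realized.

2.4. *Comparison with related results.* The bounds in [11, 12, 13, 15, 19] hold for every function in a smoothness class. They restrict the design and give the risk up to constants or logarithms. Our bounds hold for every design and give the exact risk for that design, but for typical functions. Worst-case sparse regression appears to be computationally hard [8, 20, 21], so some restriction of this kind is to be expected.

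Among efficient methods for ill-conditioned linear models, the one in [10] assumes that the covariance has few outlying eigenvalues. The closest result in spirit is that of Chandrasekaran, Meka and Stavropoulos [2]. They allow any design and any coefficients, but draw the support uniformly at random. They obtain a squared prediction error of order $n^{-1/2}$, with very weak dependence on the condition number. Here the support is arbitrary, the components are random and may have any rank, and the oracle risk itself is attained.

Several ingredients have precedents. Step 3 is the method of Frank and Wolfe [7]. Increasing the weights of a small set of violators and resampling is Clarkson's scheme [3], and sampled columns serve as a preconditioner in [2]. Adding noise in order to reuse data is standard in adaptive data analysis [5]. Shrinking a covariance bound over noisy rounds appears in private estimation [9].

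**3. Examples.**

3.1. *Cubic splines.* Proposition 1 and Corollary 1 give the following result.

COROLLARY 2. *In the cubic spline model with $\mu=0$, let $p\le n^a$, $\max_j\gamma_j\le n^a$ and $s_*\le n^{1/150}$. Suppose that one covariate has $\gamma_j\ge c_2$ and satisfies the condition of Proposition 1 with $q=\lfloor(c_2n)^{1/4}\rfloor$, where $a,c_1,c_2>0$ are fixed. Then a polynomial-time estimator satisfies $\|\hat f-f\|_n/\|\tilde f-f\|_n\to1$ in probability.*

Indeed, $\|C_*\|\le1+3n\sum_j\gamma_j$ is polynomial in $n$, $d_*$ is at least of order $n^{1/4}$, and $s_*^{36}\le n^{0.24}$. The only assumption on the design concerns the values of a single covariate. The covariates may satisfy any exact or approximate functional relations.

3.2. *Perturbations of fixed functions.* Let $\mu=\sum_{j\in\mathcal A_*}g_j$ for arbitrary functions with $\|g_j\|_{\mathcal H}\le1$, and let $s=s_*=n^{o(1)}$. Perturb each $g_j$ by the process (2) with $\gamma_j=\gamma=n^{-1/5+\delta}$, where $0<\delta<1/5$. Each perturbation tends to zero uniformly on $[0,1]$.

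For every vector $v$,

$$v^T\mu\le\sum_{j\in\mathcal A_*}(v^TK_jv)^{1/2}\le(s/\gamma)^{1/2}(v^TC_*v)^{1/2},$$

so $\mu^TC_*^{-1}\mu\le s/\gamma$. For $p$ polynomial in $n$, apply Theorem 1 with $m=\kappa^{c+1}$ and

$$d=\max\{6s(n\gamma)^{1/4},\ (s/\gamma)^{4/3},\ s^{36}m^{72}\}.$$

The resulting bound is smaller than $n^{-4/5+\delta/4}$ by a power of $n$. Hence, for every design,

$$\|\hat f-f\|_n^2=d_*/n+o_P(n^{-4/5+\delta/4}),\qquad d_*/n\le6s\,n^{-4/5+\delta/4}.$$

3.3. *Random coefficients do not suffice for the lasso.* The following variant of the examples in [4, 6] shows that model (1) does not by itself remove the need for compatibility. Let $q=\lfloor\sqrt n\rfloor$, and let $e_1,\dots,e_{q+2}$ be orthonormal for the inner product $(\cdot,\cdot)_n$ of $\|\cdot\|_n$. Take Gaussian errors and

$$x^{(1)}=e_1,\qquad x^{(2)}=e_2,\qquad x^{(k)}=(2e_1+2e_2+e_k)/3\quad(k\ge3).$$

Let $f=\zeta_1e_1+\zeta_2e_2$ with independent standard normal coefficients, and consider the event $\zeta_1,\zeta_2\ge1$. Let $\hat\beta$ be a lasso solution for any penalty level, with residual $r$.

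If $\hat\beta_1,\hat\beta_2>0$, the optimality conditions give $(e_k,r)_n\le0$ for all $k\ge3$. The loss is then at least $\sum_{k\ge3}\max\{(e_k,\varepsilon)_n,0\}^2$, which is of order $q/n$. Otherwise, either the loss is at least $1/4$, or $\sum_{k\ge3}\hat\beta_k\ge3/4$ and the loss is at least $1/(16q)$.

Thus, with probability bounded away from zero, every lasso solution has loss at least of order $n^{-1/2}$. Theorem 2, with $K_j=x^{(j)}x^{(j)T}$, gives $n^{-1+o(1)}$.

**4. Conclusions.** In the Gaussian process model for additive regression, dependence among the covariates is no obstacle to oracle efficiency in polynomial time. The analysis never identifies the active set, which need not be identifiable. It shows instead that the covariance of $Y$ can be learned accurately enough from a single observation.

The results have clear limits. They concern in-sample squared loss with known error variance, they hold in probability, and they are not uniform over a smoothness class. The powers of $s$ are large, and the algorithm is not tuned for practical use. We do not know whether the remainder in Theorem 2 can be made linear in $s_*$.

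## APPENDIX A: PROOF OF THEOREM 1

We write $a\lesssim b$ if $a\le\kappa^{c'}b$ for a constant $c'$ depending on $c_\varepsilon$ only. Thus $L$, $B$, $R$, $\log N$ and $(1+h\sqrt R)^R$ are all $\lesssim1$. The constant $c$ of the theorem is chosen last. Since $m\ge\kappa^c$, a spare factor $m$ absorbs any factor hidden in $\lesssim$.

Put $\omega=4RD\log N$. As $d^{1/4}\ge s^9m^{18}$, we have

$$\Lambda\omega\lesssim s^5m^{10}d^{3/4},\qquad\Lambda^2\omega\lesssim s^9m^{17}d^{3/4}\le d/m.\tag{4}$$

Also $\lambda,\eta\le1/2$. Every matrix $C=C^{(i)}$ or $C=G^{(i)}$ of round $t$ satisfies

$$C\succeq F_t,\qquad C\succeq I,\qquad C\succeq\lambda C_{t-1}.\tag{5}$$

We will show by induction that the events

$$\mathcal H_t=\Big\{\operatorname{tr}(C_{t-1}^{-1}K_*)\le4d,\quad\sum_j\gamma_j|K_j|_{C_{t-1}}\le s^4m^7\Big\}$$

hold for $t=1,\dots,R$. Let $\mathcal F_t$ be generated by $Y_1,\dots,Y_t$ and the random numbers used in Steps 3 and 4 of the first $t$ rounds. The matrix $C_t$ is $\mathcal F_t$-measurable.

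**A.1. Growth is paid for by flags.** For $j\in\mathcal A_*$, put $a_{j,t}=\gamma_j|K_j|_{C_t}$. Let $\nu_{j,t}$ be the number of times $j$ is flagged in the first $t$ rounds, and put

$$\bar\nu=\log(2^RBp)/\log B .$$

LEMMA 1. *Outside an event of probability $\lesssim1/m$, the following holds for all $0\le t<R$. If $\nu_{j,t+1}\le\bar\nu$ for all $j\in\mathcal A_*$, then $\sum_{j\in\mathcal A_*}a_{j,t}\le s^4m^7$.*

PROOF. Fix $j\in\mathcal A_*$, drop it from the notation, and set

$$X_t=\max\{1,a_0/\Gamma,\dots,a_t/\Gamma\}.$$

Then $X_0=1$ because $C_0\succeq C_*$, and $X_t\le LX_{t-1}$ by (5).

Write $f_j=P\theta$ with $P=(\gamma_jK_j)^{1/2}$ and $\theta\sim\mathcal N(0,I)$. Let $\mathcal G_t$ be generated by $\mathcal F_t$ and $Y-f_j$. Given $Y-f_j$, each blurred vector is a linear observation of $\theta$ with Gaussian noise whose covariance is determined by the past. By Bayes' formula and induction, the law of $\theta$ given $\mathcal G_t$ is Gaussian with precision matrix

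$$I+\Gamma^{-1}\sum_{v=0}^{t-1}PC_v^{-1}P\preceq\Big(1+\sum_{v=0}^{t-1}\frac{a_v}{\Gamma}\Big)I\preceq RX_{t-1}I,\qquad1\le t<R.$$

For $u=u_j(C_t)$ we have $\|Pu\|^2=a_t$. Given $\mathcal G_t$, the variable $u^TY_{t+1}$ is therefore Gaussian with variance at least $a_t/(RX_{t-1})$. If $X_t>X_{t-1}$, then $a_t=\Gamma X_t$, and bounding the Gaussian density gives

$$\mathbb P(j\text{ is not flagged in round }t+1\mid\mathcal G_t)\le h\sqrt{RX_{t-1}/X_t}.\tag{6}$$

Let $\Phi_t=X_t^{1/2}L^{-\nu_{t+1}/2}$, so that $\Phi_0\le1$ and $\Phi_{t-1}$ is $\mathcal G_t$-measurable. The ratio $\Phi_t/\Phi_{t-1}$ is at most one if $j$ is flagged in round $t+1$ or if $X_t=X_{t-1}$. Otherwise it equals $(X_t/X_{t-1})^{1/2}$. By (6),

$$\mathbb E[\Phi_t\mid\mathcal G_t]\le(1+h\sqrt R)\Phi_{t-1}.$$

Restoring the index $j$, we obtain $\mathbb E\sum_{t<R}\sum_{j\in\mathcal A_*}\Phi_{j,t}\lesssim s$.

Since $\bar\nu=O((\log N)^{1/3})$, we have $L^{\bar\nu/2}\lesssim1$. By Markov's inequality, the double sum is at most $smL^{-\bar\nu/2}$ outside an event of probability $\lesssim1/m$. If also $\nu_{j,t+1}\le\bar\nu$ for all active $j$, then $\sum_jX_{j,t}^{1/2}\le sm$. Hence $\sum_ja_{j,t}\le\Gamma s^2m^2=s^4m^7$. $\square$

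**A.2. Quadratic forms.** In round $t$, define

$$T=(1-\lambda)C_*+\lambda C_{t-1}=F_t+(1-\lambda)K_*,\qquad S=(1-\lambda)YY^T+\lambda C_{t-1},$$

$$z=\sqrt{1-\lambda}\,T^{-1/2}Y,\qquad W=T^{-1/2}ST^{-1/2}\succeq zz^T.$$

The matrix $T$ is the target of Step 3. For $C=C^{(i)}$, put

$$U=C^{-1/2}T^{1/2},\qquad A=U^TU,\qquad E=A-I,\qquad e(C)=\operatorname{tr}(E^2W),$$

and, if $i<M$,

$$\tilde Z=C^{-1/2}Z_{k_i}(C)C^{-1/2},\qquad\Delta=C^{-1/2}\big(F_t+Z_{k_i}(C)-C\big)C^{-1/2}.$$

For Step 4, put

$$V=T^{1/2}\big(\bar C_t^{-1}-(G^{(D)})^{-1}\big)T^{1/2},$$

and let $\Pi$ be the spectral projection of the matrix $A$ of $\bar C_t$ onto its eigenvalues not exceeding $s^2m^4$. Finally, put

$$E_*=C_*^{1/2}C_R^{-1}C_*^{1/2}-I,\qquad z_*=C_*^{-1/2}Y.$$

A *history* is any assignment of values to all the indices $k_i,I_t,l_i,J_t$ in all rounds. Through the recursions, a history determines all the matrices above, except $S$ and $W$, without reference to $Y$.

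LEMMA 2. *There is an event $\mathcal S$, depending on $Y$ only, with $\mathbb P(\mathcal S^c)\lesssim1/m$, on which the following holds for all histories, rounds and steps. If $Q$ is one of $E$, $E^2$, $U^T\tilde Z^2U$, $U^T\Delta^2U$ and $\Pi V\Pi$, then*

$$|\operatorname{tr}(Q(W-I))|\lesssim\|Q\|_F\sqrt\omega+\|Q\|\omega.\tag{7}$$

*If this $Q$ is positive semidefinite, then*

$$\operatorname{tr}(QW)\lesssim\operatorname{tr}Q+\|Q\|\omega.\tag{8}$$

*Moreover, $\|E_*z_*\|^2\lesssim\|E_*\|_F^2+\|E_*\|^2\omega$.*

PROOF. We use the Hanson–Wright inequality [14]. If $\chi$ has independent centered coordinates with bounded sub-Gaussian norms and $Q$ is fixed, then with probability at least $1-2e^{-y}$,

$$|\chi^TQ\chi-\mathbb E\chi^TQ\chi|\le c'(\|Q\|_F\sqrt y+\|Q\|y).\tag{9}$$

Likewise, for fixed $v$, we have $|v^T\chi|\le c'\|v\|\sqrt y$ with probability at least $1-2e^{-y}$.

Fix a history. Then $W-I=zz^T-\operatorname{Cov}(z)$ and $\operatorname{Cov}(z)\preceq I$. We can write $z=b+\Psi\chi$, where $\chi$ collects the errors and the standard normal variables generating the $f_j$. Here $\|\Psi\|\le1$ and $\|b\|^2\le\mu^TC_*^{-1}\mu\le\omega$. Expanding $z^TQz$ and taking $y=\omega$ gives (7) with probability at least $1-4e^{-\omega}$.

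Inequality (8) follows from $\|Q\|_F^2\le\|Q\|\operatorname{tr}Q$. The same argument applies to $z_*$ and $Q=E_*^2$.

Since $M\le D$, there are at most $((p+1)^MMp^DD)^R\le N^{3RD}$ histories, each with at most $10RD$ forms. The total failure probability is at most $40RD\,N^{-RD}\lesssim1/m$. $\square$

**A.3. The likelihood step.** Put $\varrho=s^5m^{11}d^{3/4}$.

LEMMA 3. *On $\mathcal S\cap\mathcal H_t$, every iterate $C=C^{(i)}$ of round $t$ satisfies*

$$\|E\|_F^2\lesssim e(C)+\Lambda^2\omega.\tag{10}$$

*Moreover, $\mathbb P(\mathcal S\cap\mathcal H_t\cap\{e(\bar C_t)>\varrho\})\lesssim1/m$.*

PROOF. Condition on $Y$ and $\mathcal F_{t-1}$, and assume that $\mathcal S\cap\mathcal H_t$ holds.

*Norms.* Let $H=(1-\lambda)C^{-1/2}K_*C^{-1/2}$. By (5) and the definition of $Z_k$, for any choice of the indices in Step 3,

$$\operatorname{tr}H\le4Ld,\qquad\|H\|\le\Lambda,\qquad\operatorname{tr}\tilde Z\le8Ld,\qquad\|\tilde Z\|\le2\Lambda.\tag{11}$$

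The matrix $UU^T-I$ has the same eigenvalues as $E$. It lies between $-I$ and $H$, because $F_t\preceq C$. Hence $\|E\|\le\Lambda$ and $\|U\|^2\le2\Lambda$. By (7) for $Q=E^2$,

$$\|E\|_F^2-e(C)\lesssim\Lambda\|E\|_F\sqrt\omega+\Lambda^2\omega,$$

which gives (10).

Next, $\Delta=\tilde Z-H+(UU^T-I)$ and $-I\preceq\Delta\preceq\tilde Z$. Write $\tilde S=C^{-1/2}SC^{-1/2}=UWU^T$. From (8), (10), (11) and (4),

$$\operatorname{tr}(\tilde Z^2\tilde S)\lesssim\Lambda^2d,\qquad\operatorname{tr}(\Delta^2\tilde S)\lesssim\Lambda^2d+\Lambda e(C).\tag{12}$$

*The direction toward the target.* Define the linear functional

$$\varphi(Z)=\operatorname{tr}[(C^{-1}SC^{-1}-C^{-1})Z].$$

A direct computation gives

$$\varphi(T-C)=\operatorname{tr}((A^2-A)W)-\operatorname{tr}E=e(C)+\operatorname{tr}(E(W-I)).$$

By (7) and (10), the last term is $\lesssim\sqrt{e(C)\omega}+\Lambda\omega$ in absolute value. Therefore

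$$\tfrac12e(C)-\varphi(T-C)\lesssim\Lambda\omega.\tag{13}$$

*The effect of blurring.* Let $\hat\varphi$ be defined like $\varphi$, with $\hat S_t$ in place of $S$. Put $\tilde y=C^{-1/2}Y$ and $\zeta=\Gamma^{1/2}C^{-1/2}C_{t-1}^{1/2}\xi_t$. Fix a string $(k_0,\dots,k_i)$ with $i<M$. Then $C$ and $\tilde Z$ are fixed, $\zeta$ is centered Gaussian with covariance at most $\Gamma LI$, and

$$(\hat\varphi-\varphi)(Z_{k_i}(C))=(1-\lambda)\big(2\tilde y^T\tilde Z\zeta+\zeta^T\tilde Z\zeta-\mathbb E\zeta^T\tilde Z\zeta\big).$$

We have $\|\tilde Z\tilde y\|^2\le2\operatorname{tr}(\tilde Z^2\tilde S)\lesssim\Lambda^2d$. There are at most $N^{2M}$ strings. Apply (9) and its linear counterpart with $y=3M\log N$. Outside an event of conditional probability at most $4N^{-M}\lesssim1/m$, all these differences are bounded in absolute value by a number

$$\rho\lesssim\Lambda\sqrt{\Gamma Md}+\Gamma\sqrt{\Lambda Md}+\Gamma\Lambda M\lesssim s^5m^{10}d^{3/4}.\tag{14}$$

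We assume (14) from now on.

*Descent.* By $\mathcal H_t$ and (5),

$$\sum_j\gamma_j\Big(\frac{\operatorname{tr}(C^{-1}K_j)}{8Ld}+\frac{|K_j|_C}{2\Lambda}\Big)\le1.$$

So $(1-\lambda)K_*$ lies in the convex hull of $Z_0(C),\dots,Z_p(C)$. The index chosen by the algorithm therefore satisfies

$$\varphi(F_t+Z_{k_i}(C)-C)\ge\varphi(T-C)-2\rho.$$

Let $\ell(C)=\operatorname{tr}(C^{-1}S)+\log\det C$. For $y\ge-1/2$ we have $(1+y)^{-1}\le1-y+2y^2$ and $\log(1+y)\le y$. Applying these to $\eta\Delta$ gives

$$\ell(C^{(i+1)})\le\ell(C)-\eta\{\varphi(T-C)-2\rho\}+2\eta^2\operatorname{tr}(\Delta^2\tilde S).$$

Insert (12) and (13). Since $\eta\Lambda=d^{-1/4}\le1/m$, the contribution of $\Lambda e(C)$ in (12) is at most $\eta e(C)/4$. Summing over $i$ yields

$$\frac1{4M}\sum_{i<M}e(C^{(i)})-\frac{\ell(C^{(0)})-\ell(C^{(M)})}{\eta M}\lesssim\Lambda\omega+\rho+\eta\Lambda^2d.\tag{15}$$

*The total decrease.* We have

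$$\ell(C)-\ell(T)=\operatorname{tr}(E(W-I))+\operatorname{tr}E-\log\det(I+E).$$

At $C^{(0)}=F_t$, the matrix $E$ is positive semidefinite with trace $\operatorname{tr}H\le4Ld$. So (8) gives $\ell(C^{(0)})-\ell(T)\lesssim d$.

At $C^{(M)}$, use $y-\log(1+y)\ge y^2/(4\Lambda)$ for $-1<y\le\Lambda$. Together with (7), this gives

$$\ell(T)-\ell(C^{(M)})\le|\operatorname{tr}(E(W-I))|-\frac{\|E\|_F^2}{4\Lambda}\lesssim\Lambda\omega\lesssim d.$$

Both $d/(\eta M)$ and $\eta\Lambda^2d$ are at most $\Lambda d^{3/4}$. By (4), (14) and (15), the average of $e(C^{(i)})$ over $i<M$ is thus $\lesssim s^5m^{10}d^{3/4}=\varrho/m$. Markov's inequality for the independent index $I_t$ completes the proof. $\square$

**A.4. The inflation step.** With the weights in force during Step 4 of round $t$, let

$$\pi_t(G)=\frac{\sum_kw_k\,1\{(u_k(G)^TY)^2>\Gamma\}}{\sum_kw_k}.$$

LEMMA 4. *We have $\mathbb P(\mathcal S\cap\{e(\bar C_t)\le\varrho\}\cap\{\pi_t(C_t)>1/B\})\lesssim1/m$.*

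PROOF. Condition on $Y$ and on everything before Step 4, and assume that $\mathcal S$ holds and $e(\bar C_t)\le\varrho$. When $u^TGu=1$,

$$(G+Guu^TG)^{-1}=G^{-1}-uu^T/2.$$

Hence, for every sequence of draws, $V$ has rank at most $D$, $0\preceq V\preceq A$, and

$$\sum_{i<D}\big(u_{l_i}(G^{(i)})^TY\big)^2\le4z^TVz.$$

Put $b=s^2m^4$. An eigenvalue $a>b$ of $A$ satisfies $a\le4(a-1)^2/b$. Using $zz^T\preceq W$ and (8), we get

$$\begin{aligned}z^TVz&\le2z^T\Pi V\Pi z+2z^T(I-\Pi)A(I-\Pi)z\\&\le2\operatorname{tr}(\Pi V\Pi W)+8e(\bar C_t)/b\\&\lesssim b(D+\omega)+\varrho/b\lesssim s^3m^7d^{3/4}\le\Gamma D/m.\end{aligned}$$

So the number of $i<D$ with $(u_{l_i}(G^{(i)})^TY)^2>\Gamma$ is always $\lesssim D/m$. The conditional expectation of this number is

$$\sum_{i<D}\mathbb E\,\pi_t(G^{(i)})=D\,\mathbb E\,\pi_t(C_t).$$

Markov's inequality and $B\lesssim1$ give the result. $\square$

**A.5. Completion of the proof.** The variables $u_k(C_{t-1})^TC_{t-1}^{1/2}\xi_t$ are standard normal. Outside an event of probability at most $2pRN^{-8}\le N^{-6}$, they are all bounded by $h-1$ in absolute value. We exclude this event and the exceptional events of Lemmas 1–4 for all rounds. The total excluded probability is at most $\kappa^c/m+N^{-6}$. The rest of the argument is deterministic.

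*The induction.* Since $C_0\succeq C_*$, the event $\mathcal H_1$ holds. Suppose that $\mathcal H_1,\dots,\mathcal H_t$ hold. For $v\le t$, Lemmas 3 and 4 give $e(\bar C_v)\le\varrho$ and $\pi_v(C_v)\le1/B$. By (10) and (4), the matrix $E$ of $\bar C_t$ satisfies

$$\|E\|_F^2\lesssim s^9m^{17}d^{3/4},\tag{16}$$

and in particular $\|E\|_F^2\le d$.

Let $t<R$ and $J=T^{-1/2}K_*T^{-1/2}$. Since $T\succeq C_*/2$, we have $\operatorname{tr}J\le2d$ and $\|J\|\le2$. Hence

$$\operatorname{tr}(C_t^{-1}K_*)\le\operatorname{tr}(\bar C_t^{-1}K_*)=\operatorname{tr}((I+E)J)\le2d+2\sqrt d\,\|E\|_F\le4d.$$

An index $k$ flagged in round $v+1$ has $(u_k(C_v)^TY)^2>\Gamma$. For $1\le v\le t$, that round therefore multiplies the total weight by at most $1+B\pi_v(C_v)\le2$. The first round multiplies it by at most $B$. Thus $B^{\nu_{j,t+1}}\le2^RBp$ for every $j$, and Lemma 1 gives the second condition of $\mathcal H_{t+1}$. This completes the induction, so (16) holds in every round.

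*Accumulation of errors.* Write $T_t$ for the target in round $t$, and $[X]_C=\|C^{-1/2}XC^{-1/2}\|_F$ for symmetric $X$. This norm decreases when $C$ increases in the semidefinite order.

The matrix $C_t-\bar C_t$ lies between $0$ and $C_t$ and has rank at most $D$. So, by (16),

$$[C_t-T_t]_{C_t}^2\le2[\bar C_t-T_t]_{\bar C_t}^2+2D\lesssim s^9m^{17}d^{3/4}.$$

From $T_t-C_*=\lambda(C_{t-1}-C_*)$ we obtain

$$C_R-C_*=\lambda^R(C_0-C_*)+\sum_{t=1}^R\lambda^{R-t}(C_t-T_t).$$

By (5), $C_R\succeq\lambda^{R-t}C_t$ and $C_R\succeq I$. Also $\lambda^R\le N^{-2}$ and $\|C_0-C_*\|_F\le N^{3/2}$. It follows that

$$\|E_*\|_F=[C_R-C_*]_{C_R}\le1+\sum_{t=1}^R[C_t-T_t]_{C_t},$$

and so $\|E_*\|_F^2\lesssim s^9m^{17}d^{3/4}$. Moreover, $\mathcal H_R$ and (5) give $\|E_*\|\le\Lambda$.

Finally,

$$\hat f-\tilde f=-C_*^{-1/2}E_*z_*-C_*^{-1}\mu.$$

Since $C_*\succeq I$, Lemma 2 and (4) yield

$$\|\hat f-\tilde f\|^2\le2\|E_*z_*\|^2+2\mu^TC_*^{-1}\mu\lesssim s^9m^{17}d^{3/4}.$$

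One more factor $m$ absorbs the hidden factor. $\square$

## APPENDIX B: REMAINING PROOFS

PROOF OF THEOREM 2. Let $m=\kappa^{c'}$ for a large constant $c'$. For $0\le i\le\lceil36\log_2N\rceil$, compute the estimator $\hat f^{(i)}$ of (3) with inputs

$$s_i=2^{i/36},\qquad d_i=2^im^{76}.$$

All these inputs are polynomial in $N$. Let $i_*$ be the first index with $s_i\ge s_*$ and $d_i\ge d_*$. It exists because $s_*,d_*\le N$, and it satisfies

$$d_{i_*}\le2\max(d_*,s_*^{36}m^{76}).$$

Note that $s_i^9m^{18}d_i^{3/4}=d_i/m$. By Theorem 1 and a union bound, with probability at least $1-1/\kappa$,

$$\|\hat f^{(i)}-\tilde f\|^2\le d_i/m\qquad\text{for all }i\ge i_*.$$

Let $\hat\imath$ be the first index $i$ such that $\|\hat f^{(i)}-\hat f^{(i')}\|\le2\sqrt{d_{i'}/m}$ for all $i'>i$, and put $\hat f=\hat f^{(\hat\imath)}$. On the above event $\hat\imath\le i_*$. Hence

$$\|\hat f-\tilde f\|^2\le9d_{i_*}/m\le18d_*/m+18m^{75}s_*^{36}.\qquad\square$$

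PROOF OF COROLLARY 1. We have $\kappa\to\infty$ and $\kappa=n^{o(1)}$. So Theorem 2 gives $\|\hat f-\tilde f\|^2=o_P(d_*)$.

The vector $\tilde f-f$ is linear in independent sub-Gaussian variables of unit variance. Its covariance has trace $d_*\to\infty$ and operator norm at most one. By (9), $\|\tilde f-f\|^2=d_*+O_P(\sqrt{d_*})$. The first claim follows from the triangle inequality.

For Gaussian errors, $f-\tilde f$ is centered Gaussian and independent of $Y$. By Anderson's inequality [1], among all balls of a given radius, the one centered at $\tilde f$ has the largest conditional probability of containing $f$. This gives the second claim. $\square$

PROOF OF PROPOSITION 1. For $j\in\mathcal A_*$, split $[0,1]$ into $q_j=\lceil(n\gamma_j)^{1/4}\rceil$ equal intervals. On each, approximate (2) by its linear Taylor expansion at the left endpoint. The remainder has variance at most $\gamma_j/(3q_j^3)$ at every point. The remainders for different $j$ are independent and centered.

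Project $Y-\mu$ onto the sums of such piecewise linear functions and add $\mu$. This affine predictor has expected squared error at most

$$\sum_{j\in\mathcal A_*}\Big(2q_j+\frac{n\gamma_j}{3q_j^3}\Big)\le3\sum_{j\in\mathcal A_*}q_j,$$

which is therefore an upper bound for $d_*$.

For the lower bound, let $r=\lceil c_1n/q\rceil$ and form $\lfloor q/5\rfloor$ disjoint blocks of five consecutive intervals. In each block, choose $r$ disjoint triples of design points from the first, third and fifth intervals. Let $v\in\mathbb R^n$ represent the sum of the corresponding second divided differences. Its nonzero entries are at most $q^2$ in absolute value, so $\|v\|^2\le3rq^4$.

Moreover, $v^Tf_j=\gamma_j^{1/2}\int\psi\,d\mathbb W_j$, where $\psi$ is supported on the block and $\int\psi=r/2$. By the Cauchy–Schwarz inequality,

$$\gamma_jv^TK_jv\ge\gamma_jr^2q/20\ge(c_1/60)\|v\|^2.$$

Vectors from different blocks are orthogonal, both in the Euclidean sense and with respect to $K_j$. Hence $K_*\succeq\gamma_jK_j$ has at least $\lfloor q/5\rfloor$ eigenvalues of size $c_1/60$ or more. Each contributes at least $c_1/61$ to $d_*$. $\square$

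## REFERENCES

[1] ANDERSON, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* **6** 170–176.

[2] CHANDRASEKARAN, G., MEKA, R. and STAVROPOULOS, K. (2025). Sparse linear regression is easy on random supports. arXiv:2511.06211.

[3] CLARKSON, K. L. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM* **42** 488–499.

[4] DALALYAN, A. S., HEBIRI, M. and LEDERER, J. (2017). On the prediction performance of the Lasso. *Bernoulli* **23** 552–581.

[5] DWORK, C., FELDMAN, V., HARDT, M., PITASSI, T., REINGOLD, O. and ROTH, A. (2015). Preserving statistical validity in adaptive data analysis. In *Proc. 47th ACM Symposium on Theory of Computing* 117–126.

[6] FOYGEL, R. and SREBRO, N. (2011). Fast-rate and optimistic-rate error bounds for $\ell_1$-regularized regression. Technical report.

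[7] FRANK, M. and WOLFE, P. (1956). An algorithm for quadratic programming. *Naval Res. Logist. Quart.* **3** 95–110.

[8] GUPTE, A., VAFA, N. and VAIKUNTANATHAN, V. (2024). Sparse linear regression and lattice problems. arXiv:2402.14645.

[9] KAMATH, G., LI, J., SINGHAL, V. and ULLMAN, J. (2019). Privately learning high-dimensional distributions. In *Proc. 32nd Conference on Learning Theory*.

[10] KELNER, J., KOEHLER, F., MEKA, R. and ROHATGI, D. (2023). Feature adaptation for sparse linear regression. arXiv:2305.16892.

[11] KOLTCHINSKII, V. and YUAN, M. (2010). Sparsity in multiple kernel learning. *Ann. Statist.* **38** 3660–3695.

[12] MEIER, L., VAN DE GEER, S. and BÜHLMANN, P. (2009). High-dimensional additive modeling. *Ann. Statist.* **37** 3779–3821.

[13] RASKUTTI, G., WAINWRIGHT, M. J. and YU, B. (2012). Minimax-optimal rates for sparse additive models over kernel classes via convex programming. *J. Mach. Learn. Res.* **13** 389–427.

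[14] RUDELSON, M. and VERSHYNIN, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* **18** no. 82.

[15] TAN, Z. and ZHANG, C.-H. (2019). Doubly penalized estimation in additive regression with high-dimensional data. *Ann. Statist.* **47** 2567–2600.

[16] WAHBA, G. (1978). Improper priors, spline smoothing and the problem of guarding against model errors in regression. *J. Roy. Statist. Soc. Ser. B* **40** 364–372.

[17] WOOD, S. N. (2011). Fast stable restricted maximum likelihood and marginal likelihood estimation of semiparametric generalized linear models. *J. Roy. Statist. Soc. Ser. B* **73** 3–36.

[18] YANG, Y. and TOKDAR, S. T. (2015). Minimax-optimal nonparametric regression in high dimensions. *Ann. Statist.* **43** 652–674.

[19] YAO, Y. and ZHANG, C.-H. (2020). Adaptive estimation in high-dimensional additive models with multi-resolution group Lasso. arXiv:2011.06765.

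[20] ZHANG, Y., WAINWRIGHT, M. J. and JORDAN, M. I. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. arXiv:1402.1918.

[21] ZHANG, Y., WAINWRIGHT, M. J. and JORDAN, M. I. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Stat.* **11** 752–799.
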